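# Log-Scale Quantization in Discrete-Time Gradient Tracking: A Sharp Sampling Threshold and Network-Dependent Optimality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-scale quantization is attractive for distributed learning because its error is relative. This paper studies when that advantage survives a large network. We consider the discrete-time gradient-tracking algorithm of Doostmohammadian et al. over weight-balanced networks, with quantization level $\rho\le1/16$ and consistently initialized trackers. The local costs are smooth, and their average is strongly convex with condition number $\kappa$ and minimizer $x^*$. Let $d$ be the largest weighted degree, which is proportional to the sampling period. For fixed directed networks there is a sharp threshold at
$$d_*=\frac1{2\cosh(\rho/2)}.$$
If $d<d_*$ and $\kappa\rho\le1/48$, then on every network and for all small step-sizes, the average state is asymptotically within $16\kappa\rho|x^*|$ of $x^*$. For every $d\in(d_*,2d_*)$, we construct a directed ring of $O(1/(\rho(d-d_*)))$ nodes with identical costs, $\kappa=25$ and $x^*=0$. On this ring, travelling waves started from open sets of initial states keep the average arbitrarily far from $x^*$, however small the step-size. Fixed undirected networks have no transition at $d_*$.

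Under switching, no sampling period removes the dependence on the network. Let $\chi$ bound the ratio of degree to algebraic connectivity, and let $d\le1/2$, $\kappa\ge12$, $\chi\ge8$. The worst-case relative error for small step-sizes is $\Theta(\kappa\rho\sqrt\chi)$ when $\kappa\rho\sqrt\chi\le1/48$, and it is unbounded when $\kappa\rho\sqrt\chi\ge200$.

**Note to Practitioners.** On a fixed balanced network, keep the total weight that each node gives its neighbours slightly below one half. The number of mantissa bits needed for a given relative accuracy then does not depend on the topology, provided the step-size is small enough. With heavier weights on directed links, or with switching links, the worst case requires about $\frac12\log_2\chi$ further bits. Reducing the step-size is no substitute for them. Our examples are designed worst cases, and we do not claim that they are typical.

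## I. Introduction

Learning over a network requires agents to exchange models and gradient estimates with finite precision. A logarithmic quantizer does this with bounded relative error. It also needs no memory on the links, which is convenient when neighbours change. Doostmohammadian, Qureshi, Khalesi, Rabiee and Khan [1] combine this quantizer with gradient tracking over switching weight-balanced networks; see also [2]. Their convergence analysis is in continuous time, while their Algorithm 1 runs in discrete time. Their experiments suggest that structured networks give smaller optimality gaps, and they leave open the gap of the discretized method for large sampling periods. We address that question.

Unquantized gradient tracking converges exactly [3], [4]. Dynamic encoders can preserve exact convergence in averaging [5] and in gradient tracking [6], but they are different algorithms and our lower bounds do not apply to them. Bin et al. [7] show that gradient tracking can diverge when rounding violates its conservation law. That law holds exactly in all our examples.

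The closest earlier results concern uniformly quantized averaging. Frasca et al. [8] analyse the average-preserving iteration used here and obtain bounds that depend on the spectrum of the network. El Chamie, Liu and Başar [9] show that on a fixed undirected graph, with self-weights above $1/2$, the states end within the scale of one quantization step of the average. To our recollection, [10] already observes that deterministic switching can spoil this guarantee, and we claim no novelty for that qualitative fact. In continuous time, quantized averaging on balanced graphs reaches a single closed cell [11], [12]. We know of no earlier sharp threshold for directed graphs, and no matching network-dependent bounds for the algorithm of [1].

The contributions are as follows.

(i) We prove a network-independent bound on fixed balanced digraphs below the threshold $d_*$. The proof adapts the Kruzhkov entropy argument for difference schemes [13] to an iteration that is not monotone.

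(ii) We show that $d_*$ cannot be increased, by constructing travelling waves of the full algorithm, trackers included.

(iii) For switching networks with $d$ bounded away from $1$, we determine the worst-case relative gap up to a constant factor whenever it is small.

The table lists bounds on the relative gap $\limsup_k|\bar x(k)-x^*|/|x^*|$, where $\bar x$ is the average state. Each upper bound holds when it is at most $1/3$ and the step-size is small enough.

| Network | Degree | Upper bound | Worst-case example |
|---|---|---|---|
| Fixed, undirected | $d<1$ | $4\kappa\rho/(1-d)$ | order $\kappa\rho$ |
| Fixed, directed | $d<d_*$ | $16\kappa\rho$ | order $\kappa\rho$ |
| Fixed, directed | $d_*<d<2d_*$ | $8\kappa\rho\sqrt\chi/(1-d)$ | unbounded, with $\kappa=25$ and $\rho\sqrt\chi=O(1/(d-d_*))$ |
| Switching | $0<d<1$ | $8\kappa\rho\sqrt\chi/(1-d)$ | $\kappa\rho\sqrt\chi/400$, and unbounded if $\kappa\rho\sqrt\chi\ge200$ (for $\kappa\ge12$, $\chi\ge8$) |

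Section II fixes the setting. Section III states the algorithm and proves the upper bounds. Section IV constructs the examples, and Section V concludes.

## II. Assumptions, Terminology, and Problem Statement

The $n$ nodes seek the minimizer $x^*$ of $F(x)=\frac1n\sum_i f_i(x)$ over $\mathbb R^p$. We write $|\cdot|$ for the Euclidean norm. For stacked vectors $u=(u_1,\dots,u_n)$, let
$$\langle u,v\rangle=\frac1n\sum_i u_i^\top v_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \bar u=\frac1n\sum_i u_i,\qquad \tilde u_i=u_i-\bar u .$$
Thus $\|u\|^2=|\bar u|^2+\|\tilde u\|^2$.

The quantizer acts on each coordinate by
$$q(z)=\operatorname{sgn}(z)\exp\big(\rho\,[\log|z|/\rho]\big),\qquad q(0)=0,$$
where $[\cdot]$ rounds to the nearest integer, with ties upward. Throughout, $0<\rho\le1/16$. The *levels* are $0$ and $\pm e^{j\rho}$ for $j\in\mathbb Z$. The *cell* of a level is its preimage. The map $q$ is odd and nondecreasing, and
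$$q(e^\rho z)=e^\rho q(z),\qquad |q(z)-z|\le0.51\rho|z|. \tag{1}$$
Put $c=2d_*$. Since
$$d_*(1+e^{\pm\rho})=e^{\pm\rho/2}, \tag{2}$$
the boundary between the cells of adjacent nonzero levels $\ell,\ell'$ is $d_*(\ell+\ell')$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, and $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$. The $f_i$ need not be convex.

If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<\alpha\le1/L$, then
$$x\mapsto x-\alpha\nabla f(x)\quad\text{is }(1-\alpha\mu)\text{-Lipschitz}. \tag{3}$$
Indeed, this map is the gradient of a convex $(1-\alpha\mu)$-smooth function.

Weights $a_{ij}\ge0$, $i\ne j$, define the Laplacian $(\mathcal Lu)_i=\sum_j a_{ij}(u_i-u_j)$ and the degrees $d_i=\sum_j a_{ij}$. They are *balanced* if $d_i=\sum_j a_{ji}$ for all $i$.

**Assumption 2.** At time $k$ the network uses two balanced Laplacians $\mathcal A_k,\mathcal B_k$. The supremum of all their degrees is $d$. There is a largest $\lambda>0$ such that each of them satisfies $\langle u,\mathcal Lu\rangle\ge\lambda\|\tilde u\|^2$. We set $\chi=d/\lambda$.

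The network is *fixed* if $\mathcal A_k$ and $\mathcal B_k$ do not depend on $k$, and *undirected* if they are symmetric. Balance gives $\langle u,\mathcal Lu\rangle=\frac1{2n}\sum_{i,j}a_{ij}|u_i-u_j|^2$. By the Cauchy–Schwarz inequality,
$$\|\mathcal Lu\|^2\le2d\langle u,\mathcal Lu\rangle,\qquad \langle u,\mathcal Lu\rangle\le2d\|\tilde u\|^2,\qquad \lambda\le2d. \tag{4}$$

### A. Effect of Network Structure and Sampling Period

Sampling a continuous-time protocol multiplies its weights by the sampling period. So $d$ is proportional to that period, whereas $\chi$ does not depend on it.

A small example shows what heavy weights can do. Place four nodes on a ring, let each listen to its two predecessors with weight $1/3$, and quantize to the nearest integer. One averaging step maps
$$(\tfrac13,\tfrac23,\tfrac53,\tfrac43)\quad\text{to}\quad(\tfrac43,\tfrac13,\tfrac23,\tfrac53).$$
The rounding errors cancel the diffusion exactly, and the profile rotates forever. We show that such transport can sustain a disagreement of arbitrarily many cells above $d_*$, and that on a fixed network this is impossible below $d_*$.

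## III. Gradient Tracking over Quantized Networks: Algorithm and Main Results

### A. Algorithm

Let $\nabla\mathbf f(x)=(\nabla f_i(x_i))_i$. Algorithm 1 of [1], with step-size $\alpha>0$, is
$$\begin{aligned}
x(k+1)&=x(k)-\mathcal A_kq(x(k))-\alpha y(k),\\
y(k+1)&=y(k)-\mathcal B_kq(y(k))+\nabla\mathbf f(x(k+1))-\nabla\mathbf f(x(k)).
\end{aligned} \tag{5}$$
The variable $z=y-\nabla\mathbf f(x)$ obeys $z(k+1)=z(k)-\mathcal B_kq(y(k))$, so $\bar z$ is conserved. We call an initial state *admissible* if $\bar z(0)=0$.

The usual choice $y(0)=\nabla\mathbf f(x(0))$ is admissible. The choice $y(0)=0$ in [1] is admissible when the initial gradients sum to zero. Otherwise it amounts to adding a linear term to $F$. We exclude this source of error and consider only admissible states.

The *gap* of a trajectory is $\limsup_k|\bar x(k)-x^*|$. The cost residual $F(\bar x)-F(x^*)$ lies between $\frac\mu2|\bar x-x^*|^2$ and $\frac L2|\bar x-x^*|^2$.

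### B. Proof of the Upper Bounds

Both lines of (5) have the form
$$u(k+1)=u(k)-\mathcal L_kq(u(k))+w(k).$$
Divide time into blocks of $T$ steps, and let $[g]_m$ denote the mean of a sequence $g$ over $mT\le k<(m+1)T$. Call $(\mathcal L_k)$ *$\varepsilon$-averaging* if, for every sufficiently large $T$, there is a $K$ such that all solutions satisfy
$$[\|\tilde u\|]_{m+1}\le\varepsilon[\|u\|]_m+K\sum_{k=mT}^{(m+2)T-2}\|w(k)\|\qquad(m\ge0). \tag{6}$$
A sufficient condition is that, with any time taken as the origin,
$$\|\tilde u(T)\|\le\varepsilon\|u(0)\|+K\sum_{k<T}\|w(k)\|. \tag{7}$$
Averaging (7) over the origins in one block gives (6).

The first two lemmas are energy estimates. The third produces the threshold. In all three, the Laplacians satisfy the bounds of Assumption 2.

**Lemma 1.** *If $d<1$ and $\varepsilon=2\rho\sqrt\chi/(1-d)\le1/12$, then $(\mathcal L_k)$ is $\varepsilon$-averaging.*

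*Proof.* Write $q=q(u)$, $e=q-u$, $u'=u-\mathcal Lq$ and $\mathcal E=\langle q,\mathcal Lq\rangle$. By (4) and Young's inequality,
$$\|\tilde u'\|^2=\|\tilde u\|^2-2\mathcal E+2\langle e,\mathcal Lq\rangle+\|\mathcal Lq\|^2
\le\|\tilde u\|^2-(1-d)\mathcal E+\frac{2d}{1-d}\|e\|^2 .$$
Also $\mathcal E\ge\lambda(\frac12\|\tilde u\|^2-\|e\|^2)$. Put $\theta=(1-d)\lambda/2$. Using $\lambda\le2d$ and (1),
$$\|\tilde u'\|^2\le(1-\theta)\|\tilde u\|^2+\frac{4d}{1-d}\|e\|^2
\le(1-\theta)\|\tilde u\|^2+0.53\,\theta\varepsilon^2\|u\|^2 .$$
With $\theta'=0.99\theta$, this is at most $(1-\theta')\|\tilde u\|^2+\theta'(\frac34\varepsilon|\bar u|)^2$.

Let $U=\|u(0)\|$, $W=\sum_{k<T}\|w(k)\|$ and $B=\frac34\varepsilon(U+W)$. We have $|\bar u(k)|\le U+W$ for $k\le T$. The map $t\mapsto((1-\theta')t^2+\theta'B^2)^{1/2}$ is increasing and 1-Lipschitz on $[0,\infty)$, so induction gives
$$\|\tilde u(T)\|\le\big((1-\theta')^TU^2+B^2\big)^{1/2}+W .$$
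This yields (7) with $K=2$ once $(1-\theta')^{T/2}\le\varepsilon/4$. ∎

**Lemma 2.** *A fixed symmetric $\mathcal L$ with $d<1$ and $\varepsilon=\rho/(1-d)\le1/12$ is $\varepsilon$-averaging.*

*Proof.* Keep the notation $q,e,u'$, and let $V(u)=\langle u,\mathcal L^\dagger u\rangle$, where $\mathcal L^\dagger$ is the pseudoinverse. Then
$$\begin{aligned}
V(u')-V(u)&\le-2\langle\tilde u,\tilde q\rangle+2d\|\tilde q\|^2\\
&=-2(1-d)\|\tilde u\|^2+2(2d-1)\langle\tilde u,\tilde e\rangle+2d\|\tilde e\|^2\\
&\le-(1-d)\|\tilde u\|^2+\frac{\|e\|^2}{1-d}\\
&\le-(1-d)\big(0.99\|\tilde u\|^2-0.27\varepsilon^2|\bar u|^2\big).
\end{aligned}$$
The third line uses $(2d-1)^2+2d(1-d)\le1$.

Start at a time in block $m$ where $\|u\|$ is smallest, and call this value $U$. Let $W$ be the sum in (6). The last input of block $m+1$ does not affect the left side of (6), so set it to zero.

Let $C_T$ denote constants depending only on $T,\mathcal L,\rho$. During the at most $2T$ steps up to the end of block $m+1$, we have $\|u\|\le C_T(U+W)$. Hence adding $w(k)$ raises $V$ by at most $C_T(U+W)\|w(k)\|$. Summing gives
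$$0.99\,[\|\tilde u\|^2]_{m+1}\le\frac{U^2}{(1-d)\lambda T}+0.54\,\varepsilon^2(U+W)^2+C_T(U+W)W .$$
For large $T$, and then large $K$, it follows that $[\|\tilde u\|^2]_{m+1}\le(\varepsilon U+KW)^2$. Jensen's inequality gives (6). ∎

**Lemma 3.** *A fixed balanced $\mathcal L$ with $d<d_*$ is $4\rho$-averaging.*

*Proof.* We prove (7) for $p=1$. The general case follows by applying it to each coordinate and using Minkowski's inequality. Write $|\cdot|_1$ for the unnormalized $\ell_1$ norm, and put
$$W=\sum_{k<T}|w(k)|_1,\qquad R=|u(0)|_1+W .$$
We may assume $R>0$.

*Step 1: an $\ell_1$ identity at every level.* Fix a level $\ell$ and define
$$s_i=q(u_i)-\ell,\qquad v_i=u_i-c\ell,\qquad r_i=v_i-d_is_i .$$
Say that node $i$ is *above* if $s_i>0$ and *below* if $s_i<0$.

If $i$ is above, then $u_i\ge d_*(q(u_i)+\ell)$. This follows from (2) when $u_i\ne0$ and is immediate when $u_i=0$. Equivalently, $v_i\ge d_*s_i$. The symmetric statement holds below. Hence, whenever $s_i\ne0$, both $v_i$ and $r_i$ have the sign of $s_i$, and
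$$|r_i|\ge(d_*-d)|s_i|. \tag{8}$$
In all cases $|v_i|=|r_i|+d_i|s_i|$.

The update is $v_i^+=r_i+\sum_j a_{ij}s_j+w_i$. Define the loss at node $i$ by
$$\psi_i=|r_i|+\sum_j a_{ij}|s_j|+|w_i|-|v_i^+|\ \ge0 .$$
Balance gives
$$|v^+|_1=|v|_1+|w|_1-\sum_i\psi_i. \tag{9}$$
Taking $\ell=0$ shows that $|u(k)|_1\le R$ for $k\le T$. Also, $\sum_iv_i$ changes by $\sum_iw_i$ in each step. So, for every $\ell$,
$$\sum_i(u_i-c\ell)_+\ \text{ grows by at most }|w(k)|_1\text{ in step }k. \tag{10}$$
Finally, $\psi_i\ge|r_i|+|v_i^+-r_i|-|v_i^+|$ implies
$$(v_i^+)_+\ge(r_i)_+-\psi_i, \tag{11}$$
and likewise for negative parts.

*Step 2: choice of the level.* Let $\eta=\rho/(4n)$. Choose $h$ with
$$|h|\ge\eta R,\qquad \bar u(0)+W\le h\le\bar u(0)+W+2\eta R .$$
Let $\ell<\ell'$ be the two levels following $q(h)$. Then $\eta R/2\le|\ell|\le4R$. Every other level is at distance at least $g=\rho\eta R/4$ from $\ell$. Since $\bar u(k)\le h$, some node is below $\ell$ at every time $k\le T$.

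*Step 3: at some time $k<T$, no node is above $\ell$.* Suppose otherwise. Take an interval of $T_1$ steps in $[0,T)$, and let $\sigma$ be the sum of $s(k)$ over it. Summing the dynamics gives $|\mathcal L\sigma|_1\le3R$. The kernel of $\mathcal L$ consists of the constants, so
$$\max_i\sigma_i-\min_i\sigma_i\le C_{\mathcal L}R$$
for a constant $C_{\mathcal L}$ depending only on $\mathcal L$.

If no node were both above and below during the interval, the pigeonhole principle would give nodes with $\sigma_i\ge T_1g/n$ and $\sigma_j\le-T_1g/n$. This is impossible once we fix $T_1>2nC_{\mathcal L}/(\rho\eta)$.

Thus the interval contains times $k_1<k_2$ at which some $s_i$ has opposite signs, with $s_i=0$ in between. Say $s_i(k_1)>0$. Then $r_i(k_1)\ge(d_*-d)g$ by (8). Moreover $r_i=v_i$ in between, and $v_i(k_2)<0$. Iterating (11) shows that the loss during the interval is at least $(d_*-d)g$.

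By (9), the total loss is at most $|v(0)|_1+W\le5nR$. So there are at most $20n/((d_*-d)\rho\eta)$ disjoint such intervals. This is a contradiction for all $T$ beyond a bound depending only on $\mathcal L$ and $\rho$.

*Step 4: conclusion.* When no node is above $\ell$, every node satisfies $u_i\le d_*(\ell+\ell')\le c\ell'$. Applying (10) at level $\ell'$ gives $u_i(T)\le c\ell'+W$.

For $h>0$ we have $c\ell'\le e^{5\rho/2}h$. For $h<0$ we have $c|\ell'|\ge e^{-3\rho}|h|$. In both cases $c\ell'\le h+3\rho|h|$. Therefore
$$u_i(T)-\bar u(0)\le3\rho|\bar u(0)|+4\eta R+3W\le4\rho\|u(0)\|+4W .$$
Replacing $(u,w)$ by $(-u,-w)$ bounds $\bar u(0)-u_i(T)$ in the same way. This proves (7) with $K=4n$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and define $\varepsilon$ by any applicable line:*

- *(a) $\varepsilon=2\rho\sqrt\chi/(1-d)$, if $d<1$;*
- *(b) $\varepsilon=\rho/(1-d)$, if the network is fixed and undirected and $d<1$;*
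- *(c) $\varepsilon=4\rho$, if the network is fixed and $d<d_*$.*

*Suppose $\kappa\varepsilon\le1/12$. There is an $\alpha_0>0$, depending only on the network, $\rho$, $L$ and $\mu$, such that for $0<\alpha\le\alpha_0$ every admissible trajectory of (5) is bounded and satisfies*
$$\limsup_k|\bar x(k)-x^*|\le4\kappa\varepsilon|x^*| .$$
*If $x^*=0$, then every $x_i(k)$ converges to $x^*$.*

*Proof.* We use a small-gain argument in the manner of [3]. By Lemmas 1–3, there are $T,K$ for which (6) holds for both Laplacian sequences. Put $K_1=L(1+2KT)$, and choose $\alpha_0$ so that
$$2\alpha_0LT\le1,\qquad 8\alpha_0KTK_1\le\varepsilon .$$
Let $E=|\bar x-x^*|$, $D=\|\tilde x\|$, $S=E+D$ and $Y=\|y\|$.

Admissibility gives $\bar y=\frac1n\sum_i\nabla f_i(x_i)$. Hence $|\bar y-\nabla F(\bar x)|\le LD$ and $|\bar y|\le LS$. By (3),
$$E(k+1)\le(1-\alpha\mu)E(k)+\alpha LD(k). \tag{12}$$
The input to the $x$-equation has norm $\alpha Y(k)$. The input to the $y$-equation has norm at most $L(S(k)+S(k+1))$. So (6) gives
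$$\begin{aligned}
[D]_{m+1}&\le\varepsilon(|x^*|+[S]_m)+\alpha KT([Y]_m+[Y]_{m+1}),\\
[Y]_{m+1}&\le\varepsilon[Y]_m+K_1([S]_m+[S]_{m+1}).
\end{aligned} \tag{13}$$

Let $D_M,S_M,Y_M$ be the maxima of the corresponding block means over $m\le M$. From (12),
$$E((m+1)T)\le(1-\alpha\mu)^TE(mT)+\alpha LT[D]_m,$$
and $E(k)\le E(mT)+\alpha LT[D]_m$ within block $m$. Since $1-(1-\alpha\mu)^T\ge\alpha\mu T/(1+\alpha\mu T)$, throughout blocks $0,\dots,M$ we have
$$E(k)\le E(0)+(\kappa+1)D_M .$$
Consequently $S_M\le E(0)+3\kappa D_M$.

The second line of (13) gives $Y_M\le2[Y]_0+4K_1S_M$. The first line then gives
$$D_M\le C_0+\varepsilon|x^*|+6\kappa\varepsilon D_M,$$
where $C_0$ depends on block $0$ but not on $M$. As $6\kappa\varepsilon\le1/2$, the trajectory is bounded.

Now repeat these estimates with upper limits in place of maxima. The initial terms disappear, leaving
$$\limsup_m[D]_m\le2\varepsilon|x^*|,\qquad \limsup_kE(k)\le2(\kappa+1)\varepsilon|x^*| .$$
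Both claims follow. ∎

### C. Discussions

**Remark 1.** The order $\kappa\rho$ in (b) and (c) is forced by the cells themselves. Place two nodes at $\xi_1=e^{-\rho/4}$ and $\xi_2=e^{\rho/4}$, with $y=0$. Give them the costs $\frac\mu2(1+s)(x-\xi_1)^2$ and $\frac\mu2(1-s)(x-\xi_2)^2$, where $s=\kappa-1$. This is an admissible equilibrium, and $x^*=\bar x(1-s\tanh(\rho/4))$. For $2\le\kappa\le1/\rho$, its relative gap is of order $\kappa\rho$.

**Remark 2.** Consider an exponential graph with $n=2^\tau$ nodes, in which node $i$ listens to $i-2^j$, $0\le j<\tau$, with weight $a$. The nonzero eigenvalues of the symmetrized Laplacian are $a\sum_j(1-\cos(2\pi k2^j/n))$ for $0<k<n$. Each sum has a term equal to $2$, so $\chi\le\frac12\log_2n$. A path has $\chi$ of order $n^2$. Part (a), with Theorem 3 below, therefore supports the advantage of structured networks reported in [1] as a worst-case statement under switching. Part (c) shows that on fixed networks with $d<d_*$, the same guarantee on the gap holds for all topologies. The admissible step-size and the transient still depend on the topology.

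## IV. Worst-Case Examples

Both examples are exact and use $\mathcal A_k=\mathcal B_k$. We have not optimized the constants.

### A. Travelling Waves on a Fixed Directed Ring

Let $d=d_*+\delta$ with $0<\delta<d_*$, and put
$$b=d_*-\delta,\qquad \vartheta=\delta(1-e^{-\rho}).$$
Note that $d+b=c$. On $\mathbb Z_n$, let node $i$ listen to $i-1$ with weight $d-b=2\delta$ and to $i-2$ with weight $b$. This ring is balanced and has degree $d$.

For any $n$-periodic sequence $Q_t$, if $u_i=Q_{k-i}$ and $t=k-i$, then
$$-(\mathcal Lu)_i=(dQ_{t+1}+bQ_{t+2})-(dQ_t+bQ_{t+1}). \tag{14}$$
So the averaging step transports the profile $dQ_t+bQ_{t+1}$ exactly, provided that this profile quantizes to $Q_t$. The next lemma is where $d>d_*$ enters.

**Lemma 4.** *Let $\ell\ne0$ be a level and let $v/\ell\in[e^{-\rho},e^\rho]$. Every number at distance less than $\vartheta|\ell|$ from $d\ell+bv$ quantizes to $\ell$.*

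*Proof.* By (2), $d+be^\rho=e^{\rho/2}-\delta(e^\rho-1)$ and $d+be^{-\rho}=e^{-\rho/2}+\delta(1-e^{-\rho})$. ∎

**Theorem 2.** *Let $0<\rho\le1/16$ and $d=d_*+\delta$ with $0<\delta<d_*$. There exist*

- *a ring as above with $\sqrt\chi\le n\le C/(\delta\rho)$, where $C$ is an absolute constant,*
- *a strongly convex cost $f$ on $\mathbb R^2$, shared by all nodes, with $\kappa=25$ and $x^*=0$, and*
- *a number $\alpha_0>0$*

*with the following property. For every $G>0$, there is a nonempty, relatively open set of admissible initial states from which (5) satisfies $|\bar x(k)-x^*|\ge G$ for all $k\ge0$ and all $0<\alpha\le\alpha_0$.*

*Proof.* We construct a wave for the states, a cost whose gradients cancel along it, and a wave for the trackers. We then show that (5) follows both waves.

*Step 1: the state wave.* Let $H=e^{J\rho}$ be the least level that is at least $4$, so $4\le H<5$. Let $M$ be the least level that is at least $80/\vartheta$, and put $N=\lceil2M\rceil$. Then $N\ge J$ and $N=O(1/(\delta\rho))$.

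Starting at $\Lambda_0=1$, define a sequence of levels that moves by at most one level per step. It

1. climbs to $H$ in $J$ steps and stays there for $N$ steps (the *first stay*);
2. climbs to $H^2$ in $J$ steps and stays there for $N$ steps;
3. descends to $1$ in $2J$ steps and stays there for $N'$ steps.

The integer $N'$ is chosen in Step 2. Let $n/2=4J+2N+N'$.

Set $Q_t=(\Lambda_t,1)$ for $0\le t\le n/2$, and obtain $Q_{t+n/2}$ from $Q_t$ by exchanging the two coordinates. This defines an $n$-periodic sequence. Put
$$X_t=dQ_t+bQ_{t+1}.$$
By Lemma 4, $q=Q_t$ on a neighbourhood of $X_t$. For $0\le t<n/2$ we can write $X_t=c(r_t,1)$ with $1\le r_t\le H^2$.

*Step 2: the cost.* For $s>1$, let
$$\phi_s(x)=\tfrac12(x^1-sx^2)_+^2+\tfrac12(x^2-sx^1)_+^2,$$
where $x^1,x^2$ are the coordinates of $x$. This function is convex, and its gradient is $(1+s)^2$-Lipschitz. Take
$$f=\mu\big(\tfrac12|x|^2+\beta\phi_2+\beta'\phi_H\big),\qquad \beta=\frac{H+1}{H-2},\qquad \mu=\frac{be^{\rho/2}}{c(2H+1)},$$
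with $\beta'\ge0$ to be chosen. Then $f$ is $\mu$-strongly convex, symmetric in its coordinates, and minimized at $0$. Its gradient is positively homogeneous.

For $r\ge1$, the two components of $\nabla f(r,1)/\mu$ sum to
$$\sigma(r)-\beta'(H-1)(r-H)_+,\qquad\text{where }\ \sigma(r)=r+1-\beta(r-2)_+ .$$
On $[1,H^2]$ we have $-20\le\sigma\le3$. Moreover,
$$\sigma(1)=2,\qquad \sigma(H)=0,\qquad \sigma(H^2)=-\frac{3H(H-1)}{H-2}\le-18 .$$
Before the final stay, the sum of the $\sigma(r_t)$ therefore lies between $-100N$ and $12J-18N<0$. Choose the least $N'$ for which $S=\sum_{0\le t<n/2}\sigma(r_t)$ is nonnegative. Then $N'\le50N$ and $S<2$. Set
$$\beta'=\frac{S}{(H-1)\sum_{0\le t<n/2}(r_t-H)_+}\le\frac2{H(H-1)^2}.$$
By this choice and the symmetry of the two half-periods,
$$\sum_{t=0}^{n-1}\nabla f(X_t)=0. \tag{15}$$

Since $1+9\beta+(1+H)^2\beta'\le25$, we may take $L=25\mu$. As $\mu<1/17$ and $|X_t|<26$,
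$$|\nabla f(X_t)|\le40\le\vartheta M/2\quad\text{for all }t. \tag{16}$$
During the first stay, that is, for $J\le t<J+N$,
$$\nabla f(X_t)=\mu c(2H+1)(1,-1)=be^{\rho/2}(1,-1). \tag{17}$$

*Step 3: the tracker wave.* The trackers must have zero mean over a period, so they must change sign. We use the gradient (17) to carry them across zero.

Let $p_0=-M$. Given $p_j$, put $v_j=p_j+e^{\rho/2}$. This is nonzero because $e^{\rho/2}$ is not a level. Let $p_{j+1}$ be the smaller of $M$ and the least level that is at least $v_j$. Then $p_{j+1}\ne0$ and
$$v_j/p_{j+1}\in[e^{-\rho},e^\rho]. \tag{18}$$
When $v_j>M$, this uses $M+e^{\rho/2}\le e^\rho M$. Each step either reaches $M$ or increases $p_j$ by more than $1$, so $p_N=M$.

Define
$$\pi_t=\begin{cases}M,&0\le t\le J,\\ p_{J+N-t},&J\le t\le J+N,\\ -M,&J+N\le t\le n/2,\end{cases}
\qquad \pi_{t+n/2}=-\pi_t,$$
and put
$$P_t=\pi_t(1,-1),\qquad Z_t=dP_t+bP_{t+1},\qquad Y_t=Z_t+\nabla f(X_t).$$
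We claim that $q=P_t$ on a neighbourhood of $Y_t$.

During the first stay, (17) gives $Y_t=\big(d\pi_t+b(\pi_{t+1}+e^{\rho/2})\big)(1,-1)$, so (18) and Lemma 4 apply. At all other times in the first half-period, $\pi_t=\pi_{t+1}=\pm M$, so (16) and Lemma 4 apply. The second half-period is obtained by exchanging coordinates. This proves the claim.

Since $\sum_tP_t=0$, equation (15) gives
$$\sum_{t=0}^{n-1}Z_t=\sum_{t=0}^{n-1}Y_t=0. \tag{19}$$

*Step 4: the algorithm follows the waves.* Choose $\Delta>0$ such that $q$ is constant on the ball of radius $\Delta$ about every $X_t$ and every $Y_t$. By (19), there is a periodic sequence $U_t$ with $U_{t+1}-U_t=Y_t$. Let $U=\max_t|U_t|$.

For node $i$ at time $k$, write $t=k-i$ and
$$\xi=x_i(k)-X_t,\qquad \zeta=z_i(0)-Z_{-i},\qquad \eta=\xi+\alpha U_t .$$
Suppose that all messages so far have had the prescribed values $Q_t$ and $P_t$. By (14), $z_i(k)=Z_t+\zeta$, and
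$$\begin{aligned}
y_i(k)&=Y_t+\zeta+\nabla f(X_t+\xi)-\nabla f(X_t),\\
\eta^+&=\eta-\alpha\big(\nabla f(X_t+\xi)-\nabla f(X_t)\big)-\alpha\zeta .
\end{aligned}$$
For $\alpha\le1/L$, (3) gives
$$|\eta^+|\le(1-\alpha\mu)|\eta|+\alpha(\alpha LU+|\zeta|).$$
Hence $|\eta|$ never exceeds the larger of its initial value and $(\alpha LU+|\zeta|)/\mu$.

It follows that both $|x_i(k)-X_t|$ and $|y_i(k)-Y_t|$ are at most $C'(\alpha+|\xi(0)|+|\zeta|)$, where $C'$ depends only on $L,\mu,U$. Take $\alpha_0\le1/L$ and the initial deviations small enough that this is below $\Delta$ at every node. By induction, the messages keep their prescribed values forever.

The state $x_i(0)=X_{-i}$, $z_i(0)=Z_{-i}$ is admissible by (19). So these initial states form a nonempty, relatively open set of admissible states. On the resulting trajectories, each coordinate of each $x_i(k)$ is at least $e^{-\rho/2}$, and thus $|\bar x(k)|\ge1$.

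By (1) and the homogeneity of $\nabla f$, iteration (5) commutes with multiplication of $(x,y)$ by $e^{j\rho}$. Taking $e^{j\rho}\ge G$ gives the required set, with the same $\alpha_0$.

*Step 5: the network parameters.* We have $1/\delta\le n\le112N=O(1/(\delta\rho))$. The nonzero eigenvalues of the symmetrized Laplacian are
$$2\delta(1-\cos\theta)+b(1-\cos2\theta)$$
for certain $\theta\in[2\pi/n,\pi]$. If $\theta\le\pi/2$, this is at least $d(1-\cos\theta)\ge8d/n^2$. Otherwise it is at least $2\delta\ge2/n$. Hence $\chi\le n^2$. ∎

Theorems 1 and 2 together locate the threshold.

**Corollary 1.** *Let $\rho\le1/1200$. Consider fixed networks, and costs with $\kappa=25$ and $x^*=0$.*

1. *If $d<d_*$, then on every network, for all small $\alpha$, the states converge to the optimizer from every admissible initial state.*
2. *For each $d\in(d_*,2d_*)$, there are a network and a cost for which the gap is unbounded over admissible initial states, for all small $\alpha$.*

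*For $d_*<d<2d_*$, the conclusion of item 1 still holds if $\rho\sqrt\chi\le(1-d)/600$, whereas item 2 occurs with $\rho\sqrt\chi\le C/(d-d_*)$.*

In particular, for a constant $d\in(1/2,0.9]$ and large $\chi$, the coarsest level that is safe on all these networks is of order $\chi^{-1/2}$.

**Remark 3.** Theorem 2 also applies to the usual initialization. For a given scale $e^{j\rho}$, replace $f_i$ by $f(x)+e^{j\rho}Z_{-i}^\top x$. By (19) this leaves $F$ unchanged, and it does not alter (5). The choice $y(0)=\nabla\mathbf f(x(0))$ then produces the wave for an open set of values of $x(0)$.

**Remark 4.** For rounding to the nearest integer, take $1/2<d<1$ and $b=1-d$ in (14). Every periodic integer profile with steps of size at most one is then transported exactly. For even $n$, the messages of the averaging iteration can differ by $n/2$ forever. Thus the size-independent accuracy of [9] does not extend to directed graphs with any fixed self-weight in $(0,1/2)$.

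### B. Two Alternating Undirected Paths

Lemma 3 used the fixed network only to equalize the time averages of the messages. Under switching, the conclusion fails at every sampling period.

**Theorem 3.** *Let $0<\rho\le1/16$, $0<d<1$, $\kappa\ge12$ and $\chi_0\ge8$. Put*
$$\tau=\min\{1,\ \kappa\rho\sqrt{\chi_0}/200\}.$$
*There are a network alternating between two undirected paths, with degree $d$ and $\chi\le\chi_0$, scalar quadratic costs satisfying Assumption 1 with this $\kappa$, and an initial state with $y(0)=\nabla\mathbf f(x(0))=0$, such that for every $\alpha>0$ and all $k$,*
$$|\bar x(k)-x^*|\ge\tfrac\tau2|x^*| .$$
*If $\tau=1$, then $x^*=0$, and the gap is unbounded over admissible initial states.*

*Proof.* Let $m\ge1$ be the largest integer with $n=6m-2\le\sqrt{2\chi_0}$. Then $m\ge\sqrt{\chi_0}/8$. Put $a=d/2$ and $\ell_j=e^{j\rho}$.

Place an *anchor* node at $\ell_j$ for each $1\le j\le2m$. For each $j<2m$, place two *relay* nodes at
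$$e^{\rho/2}\ell_j\pm\tfrac a2(\ell_{j+1}-\ell_j).$$
Since $a<1/2$, the lower relay lies in the cell of $\ell_j$ and the upper relay lies in the cell of $\ell_{j+1}$.

The first path joins the nodes in increasing order of position, with weight $a$ on each edge. The second is obtained by exchanging the two relays of every pair. Both have degree $d$ and $\lambda=d(1-\cos(\pi/n))\ge2d/n^2$. Hence $\chi\le\chi_0$.

Give the relays zero cost, and give anchor $j$ the cost $\frac{h_j}2(x-\ell_j)^2$, where
$$h_j=\frac{n\mu}{2m}\times\begin{cases}1+s,&j\le m,\\ 1-s,&j>m,\end{cases}\qquad |s|\le\kappa/6 .$$
Then $F''=\mu$ and $|h_j|\le3\mu(1+\kappa/6)\le\kappa\mu$. All local gradients vanish initially.

On the current path, only the edge inside each relay pair joins different messages. It transfers exactly $a(\ell_{j+1}-\ell_j)$, so the two relays exchange positions. The anchors do not move, and $y$ remains zero. The second path then reverses the exchange. Thus the trajectory has period two for every $\alpha$, and $\bar x$ is a positive constant that does not depend on $s$.

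Let $\bar\ell$ be the mean of the $\ell_j$. Then
$$x^*=\frac{\sum_jh_j\ell_j}{\sum_jh_j}=\bar\ell\,\big(1-s\tanh(m\rho/2)\big).$$
Since $\tanh u\ge\frac12\min\{1,u\}$ for $u\ge0$, we have $\frac\kappa6\tanh(m\rho/2)\ge\tau$. So both values $x^*=\bar\ell(1\pm\tau)$ are attainable.

If $\tau<1$, one of them satisfies $|\bar x-x^*|\ge\tau\bar\ell\ge\frac\tau2|x^*|$.

If $\tau=1$, choose $x^*=0$, so that $\sum_jh_j\ell_j=0$. Multiply all initial positions by any positive level and keep $y(0)=0$. The gradients still sum to zero, so the state is admissible. The same period-two argument applies, and $\bar x$ is multiplied by that level. ∎

For $d\le1/2$, this matches Theorem 1(a) up to an absolute constant.

**Remark 5.** Convex local costs do not prevent an unbounded gap. Take $m\rho\le1$ in the same construction, and append a second coordinate equal to $1$ to every state. Give anchor $j$ the least-squares cost $\frac L2\operatorname{dist}^2(x,\mathbb R(\ell_j,1))$. Again $y\equiv0$ at every scale, and now $x^*=0$.

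Lines $j$ and $j+m$ meet at an angle $\varphi\ge m\rho/8$. The sum of their two Hessians has least eigenvalue $L(1-\cos\varphi)$. Hence $\kappa=O((m\rho)^{-2})$. So the gap is unbounded for convex quadratics once both $\kappa$ and $\kappa\rho^2\chi_0$ exceed an absolute constant.

## V. Conclusions

### A. Concluding Remarks

For the discrete-time algorithm of [1], a network-independent guarantee on the gap depends on the type of network. For small $\kappa\rho$ and small step-sizes, it holds on fixed undirected networks for every constant $d<1$. On fixed directed networks it holds below $1/(2\cosh(\rho/2))$ and fails just above that value. Under switching it fails for every $d>0$.

For each given network with $d<1$, Theorem 1 confirms the expectation in [1, Remark 4] that the gap vanishes with $\rho$, provided the step-size is small enough. Theorems 2 and 3 show how far this is from being uniform over networks. They concern iteration (5), and make no claim about its continuous-time counterpart.

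### B. Future Directions

We have not settled the boundary case $d=d_*$, or the best dependence on $\kappa$ and $d-d_*$ for fixed directed networks above the threshold. The largest admissible step-size in Theorem 1 is also undetermined. Both constructions rely on deterministic rounding, and the second relies on a chosen switching schedule. It would be useful to know the corresponding thresholds under dithering and under random link failures.
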